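# Transfer Learning for Precision Matrix Estimation When Only the Nodewise Regressions Are Similar

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodewise transfer methods borrow regression coefficients from source data, but a precision matrix also depends on $p$ residual variances. We ask how well these variances can be transferred when only the coefficients are assumed to be similar. Symmetry forces the target-to-source variance ratios to be smooth on the conditional independence graph, in a seminorm that we identify. For sparse, well-conditioned Gaussian models, we then determine the minimax rate graph by graph and at every target sample size, with constants that do not depend on the degree. A polynomial-time estimator that averages the variance ratios twice attains this rate. For an AR(1) source and coefficient discrepancy $h$, the variances contribute a cube-root term $(h\log p/n_0)^{1/3}$. Given ample source data, a single target observation then permits consistent estimation if and only if $h\log p\to0$. Adapting to $h$ costs at most an iterated logarithm, and this cost can be necessary.

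**Keywords:** Gaussian graphical model, Minimax rate, Residual variance

**Mathematics Subject Classification (2020):** 62H12, 62C20, 62H22

## 1 Introduction

Each column of a precision matrix is determined by the coefficient vector and the residual variance in the regression of one variable on the others (Meinshausen and Bühlmann, 2006; Yuan, 2010). It is therefore natural to apply transfer learning for linear regression (Li et al., 2022) one node at a time. The Trans-Nodewise estimator (Anonymous, n.d.) does so by penalizing the contrasts $\delta_j^{(k)}$ between source and target coefficients.

The variances are handled differently. That paper offers a global estimator, which pools all domains, and a local estimator, which uses only the $n_0$ target residuals at each node. The first is biased when the variances differ across domains, and the second leaves a term $\sqrt{s\log p/n_0}$ in the error bound. Its simulations attribute much of the remaining error to the diagonal. Its theory assumes that $\|\Omega^{(k)}-\Omega^{(0)}\|_1$ is small, and its Lemma 1 deduces that the contrasts are small.

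In this paper, we ask the converse question. *If we know only that $\|\delta_j^{(k)}\|_1\le h$ for all $j$ and $k$, how well can the residual variances, and hence the target precision matrix, be estimated?*

Existing transfer results do not answer this question. Li et al. (2023) measure similarity through $\Omega^{(0)}\Sigma^{(k)}-I$, Zhao et al. (2024) require most entries to be shared, and Yang et al. (2027) borrow entries that are individually close. Under our condition every nonzero entry may change by a constant factor, and the factor may vary over the graph. The closest work is Balmand and Dalalyan (2016). They observed that, when the coefficients are known exactly, symmetry determines the variances on a connected graph up to one scalar, which can be estimated at rate $(n_0p)^{-1/2}$. They also found empirically that this advantage disappears when the coefficients are estimated. The use of symmetry is their idea, and their theory corresponds to $h=0$.

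We show that for every $h\ge0$ the minimax rate in the matrix $L_1$ norm is

$$
1\wedge\left\{s\sqrt{\frac{\log p}{N}}+\Big(h\wedge s\sqrt{\frac{\log p}{n_0}}\Big)+\rho\right\}. \tag{1}
$$

Here $s$ is the sparsity and $N$ is the total sample size. The first two terms are the familiar costs of estimating the shared coefficients and the contrasts. The new term $\rho$ is an explicit functional of the weighted source graph. Put $\Lambda=\log p/(n_0h^2)$, so that the target-only rate for the variances is $h\Lambda^{1/2}$. For $2\le\Lambda\le\sqrt p$ we obtain the following orders.

| Source graph | Order of $\rho$ |
|---|---|
| AR(1) | $h\Lambda^{1/3}$ |
| $d$-dimensional grid | $h\Lambda^{1/(d+2)}$ |
| Complete binary tree or bounded-degree expander | $h\log\Lambda$ |
| Band of width $b$, entries of order $1/b$ | $h\min\{\Lambda^{1/2},\,b+(\Lambda/b)^{1/3}\}$ |

No graph does better than $h\log\Lambda$. The grid exponents are those of Lipschitz regression in the supremum norm (Stone, 1982), although we assume no smoothness. Unlike results such as Kirichenko and van Zanten (2018) on function estimation over graphs, (1) requires no grid-like geometry.

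Section 2 presents the estimator and its optimality, Section 3 evaluates the rate on particular graphs, and Section 4 discusses limitations. The Appendix contains the proofs.

**Notation:** Superscript $(0)$ marks the target and $(1),\dots,(K)$ mark the sources. For a matrix, $A_j$ is the $j$th column, $\|A\|_1$ is the largest column $\ell_1$ norm, and $\|A\|_2$, $\|A\|_F$ and $\|A\|_{\max}$ are the spectral, Frobenius and entrywise maximum norms. We write $[p]=\{1,\dots,p\}$, $e_j$ for a coordinate vector and $1_S$ for an indicator vector. Unless stated otherwise, positive constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on $K$ and on the constant $M$ below.

## 2 A Graph-Averaged Estimator and its Optimality

### 2.1 Statistical setting and a converse lemma

Let $\beta_j^{(k)}=-\Omega^{(k)}_{-j,j}/\Omega^{(k)}_{jj}$ and $\tau_j^{(k)}=1/\Omega^{(k)}_{jj}$ be the coefficient vector and residual variance at node $j$ in domain $k$. Define the contrasts and variance ratios

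$$
\delta_j^{(k)}=\beta_j^{(k)}-\beta_j^{(0)},\qquad v_j=\tau_j^{(0)}/\tau_j^{(1)}.
$$

**Assumption 1.** *For $0\le k\le K$ we observe $n_k\ge1$ vectors from $N(0,\Sigma^{(k)})$, where $\Sigma^{(k)}=(\Omega^{(k)})^{-1}$. All observations are independent, $K\ge1$ is fixed, and $n_1=\max_{0\le k\le K}n_k$. We put $N=\sum_kn_k$.*

**Assumption 2.** *We have $p\ge16$, $2\le s\le\sqrt p$ and $M\ge2$. Each $\Omega^{(k)}$ lies in the set $\mathbb M(s)$ of symmetric matrices with $\|\Omega\|_1\le M$, $\lambda_{\min}(\Omega)\ge1/M$ and at most $s$ nonzero entries per column.*

**Assumption 3.** *The weighted graph $W=(w_{ij})$ has $w_{jj}=0$ and $w_{ij}=|\Omega^*_{ij}|$ for $i\ne j$. Here $\Omega^*$ is symmetric, with $\|\Omega^*\|_1\le M/2$, $\lambda_{\min}(\Omega^*)\ge2/M$ and at most $s/2$ nonzero entries per column.*

Assumption 3 leaves room to perturb the reference matrix $\Omega^*$ inside $\mathbb M(s)$. For $M\ge4$ it admits every graph with weighted degrees at most $M/8$ and degrees at most $s/2-1$, by taking $\Omega^*=(M/4)I-W$. The parameter space is

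$$
\mathbb H(W,s,h)=\Big\{(\Omega^{(0)},\dots,\Omega^{(K)})\in\mathbb M(s)^{K+1}:\ |\Omega^{(1)}_{ij}|\ge w_{ij}\ \text{for } i\ne j,\ \ \max_{j,k}\|\delta_j^{(k)}\|_1\le h\Big\}.
$$

For $f\in\mathbb R^p$, define the seminorm

$$
\|f\|_W=\max_{\emptyset\ne S\subseteq[p]}\ \frac1{|S|}\sum_{\{i,j\}\subseteq S}w_{ij}|f_i-f_j|. \tag{2}
$$

Lemma 1 shows that (2) describes, up to constants, which changes of variance are compatible with small contrasts.

**Lemma 1.** *(i) On $\mathbb H(W,s,h)$ we have $\|v\|_W\le M^3h$.*

*(ii) For each $f\in[0,2/M^2]^p$ there is $\Omega^f\in\mathbb M(s)$ with $\Omega^f_{jj}=(1+f_j)\Omega^*_{jj}$ and $\|\Omega^f-\Omega^*\|_F\le M\|f\|_2$. Each of its nodewise coefficient vectors is within $\ell_1$ distance $M\|f\|_W$ of the corresponding vector of $\Omega^*$.*

For example, let $\Omega^*$ be an AR(1) precision matrix, let $1/p\le h\le1/2$, and take $f_j=M^{-2}(1\wedge jh)$. All contrasts have norm at most $h$. Yet $f_p-f_1\ge1/(2M^2)$, so $\Omega^f$ stays a constant spectral distance from every multiple of $\Omega^*$.

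### 2.2 Estimation procedure and theoretical properties

For $r\ge0$, let $\mathcal A_j(r)$ be the set of probability vectors $a$ on $[p]$ such that

$$
|f_j-a^\top f|\le r\|f\|_W\quad\text{for all } f\in\mathbb R^p. \tag{3}
$$

This set is compact and contains $e_j$. Define the *volume* at node $j$ by

$$
V_j(r)=\max_{a\in\mathcal A_j(r)}1/\|a\|_\infty. \tag{4}
$$

It measures how many nodes can be averaged at bias level $r$. It is nondecreasing in $r$, and $V_j(0)=1$. Order the volumes as $V_{(1)}(r)\le\dots\le V_{(p)}(r)$, and for $u\ge0$ put

$$
\sigma_u^2(r)=\max_{1\le l\le p}\frac{\log\{e+l/V_{(l)}(r)\}}{n_0V_{(l)}(r)}+\frac{u}{n_0V_{(1)}(r)},\qquad
\rho_u=\inf_{r\ge0}\{rh+\sigma_u(r)\}. \tag{5}
$$

Let $\psi_u$ be (1) with $\rho_u$ in place of $\rho$. We drop the subscript when $u=0$. The parameter $u$ controls the confidence level, and $\psi\le\psi_u\le\sqrt{1+u}\,\psi$.

The estimator has four steps.

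1. **Pilot estimates.** For $k=0,1$, let $\widehat\Sigma^{(k)}=X^{(k)\top}X^{(k)}/n_k$, where $X^{(k)}$ is the data matrix. Minimize $\|\widehat\Sigma^{(k)}\Omega-I\|_{\max}$ over symmetric $\Omega$ with $\|\Omega\|_1\le M$. Soft-threshold the off-diagonal entries at $\lambda_k=C_0\sqrt{\log p/n_k}$ and clip the diagonal to $[1/M,M]$. Call the result $\widetilde\Omega^{(k)}$.

2. **Raw variance ratios.** Put $\widetilde\gamma_j=\widetilde\Omega^{(1)}_j/\widetilde\Omega^{(1)}_{jj}$ and $y_j=\widetilde\Omega^{(1)}_{jj}\|X^{(0)}\widetilde\gamma_j\|_2^2/n_0$.

3. **Double averaging.** Let the $j$th row of $A$ be a maximizer in (4). Obtain $\widehat v(r)$ by clipping the entries of $A^2y$ to $[M^{-2},M^2]$.

4. **Assembly.** Let $\overline\Omega$ be a symmetric matrix nearest in $\|\cdot\|_1$ to $\widetilde\Omega^{(1)}\operatorname{diag}\{\widehat v(r)\}^{-1}$. Set $\widehat\Omega=\overline\Omega$ if $\|\overline\Omega-\widetilde\Omega^{(0)}\|_1\le4s\lambda_0$, and $\widehat\Omega=\widetilde\Omega^{(0)}$ otherwise.

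Here $C_0\ge2M$ is a sufficiently large constant. Step 1 is a variant of CLIME (Cai et al., 2011), and the symmetrization in Step 4 is from Yuan (2010).

**Theorem 1.** *Suppose Assumptions 1–3 hold and $h\ge0$.*

*(i) Let $u\ge1$ and choose $r$ with $rh+\sigma_u(r)\le2\rho_u$. At every point of $\mathbb H(W,s,h)$, with probability at least $1-e^{-u}-2p^{-2}$,*

$$
\|\widehat\Omega-\Omega^{(0)}\|_2\le\|\widehat\Omega-\Omega^{(0)}\|_1\le C\psi_u.
$$

*(ii) For every estimator $\check\Omega$,*

$$
\sup_{\mathbb H(W,s,h)}P\big(\|\check\Omega-\Omega^{(0)}\|_1\ge c\psi\big)\ge\tfrac14.
$$

*The lower bound $c(1\wedge\rho)$ already holds for the largest diagonal error, even when all sources are known to equal $\Omega^*$. For bounded $s$, the full lower bound also holds in the spectral norm.*

Thus $\rho$ is the cost of the variances at each individual source matrix $\Omega^*$. The choice $r=0$ corresponds to local variance estimation. Large $r$ leaves one scale factor per connected component, as in Balmand and Dalalyan (2016).

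The second averaging in Step 3 yields the sharp logarithm. A union bound for $Ay$ counts every node, although nearby averages may be almost identical. The second pass dilutes the few large errors of the first, so that $l$ nodes of volume $V$ count only as $l/V$. No covering or doubling condition on the graph is needed.

### 2.3 Implementation and choice of the radius

Each row of $A$ solves a linear program of polynomial size. Indeed, by Lemma 2 in the Appendix, (3) is equivalent to $e_j-a\in r\mathcal P$, where

$$
\mathcal P=\Big\{\Big(\sum_l\phi_{il}\Big)_{i\in[p]}:\ \phi_{il}=-\phi_{li},\ \ |\phi_{il}|\le w_{il}(q_i\wedge q_l),\ \ q\ge0,\ \ \sum_iq_i\le1\Big\}. \tag{6}
$$

The optimizations in Steps 1 and 4 are also linear programs.

When $W$ and $h$ are unknown, use the weights $\widehat w_{ij}=|\widetilde\Omega^{(1)}_{ij}|$, $i\neq j$, and let $\widehat\sigma_u$ be the corresponding quantity in (5). For $\alpha\in(0,1)$ put

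$$
\mathcal R=\{2^m:0\le m\le\lceil\log_2(pN)\rceil\},\qquad u=\log(|\mathcal R|/\alpha).
$$

Following Goldenshluger and Lepski (2011), choose $\widehat r\in\mathcal R$ to minimize

$$
J(r)=\max_{r'\in\mathcal R,\ r'\le r}\big\{\|\widehat v(r)-\widehat v(r')\|_\infty-2C_1\widehat\sigma_u(r')\big\}_++2C_1\widehat\sigma_u(r),
$$

where $C_1$ is the constant in Lemma 5.

**Theorem 2.** *Suppose Assumptions 1–3 hold and every nonzero $w_{ij}$ is at least $4\lambda_1$. For every $h\ge0$ and at every point of $\mathbb H(W,s,h)$, this estimator satisfies $\|\widehat\Omega-\Omega^{(0)}\|_1\le C\psi_u$ with probability at least $1-\alpha-2p^{-2}$.*

If $W$ has lighter edges, the bound holds with those edges deleted. For fixed $\alpha$, adaptation costs a factor of order at most $\sqrt{\log\log(pN)}$. Some cost is unavoidable, as in pointwise estimation (Lepskii, 1990).

**Proposition 1.** *There is a sequence of weighted paths and sample sizes satisfying the conditions of Theorem 2, with $p\to\infty$, that has the following property. For every estimator $\check\Omega$ there is an $h$ such that*

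$$
\sup_{\mathbb H(W,s,h)}P\Big(\|\check\Omega-\Omega^{(0)}\|_2\ge c\sqrt{\log\log(pN)}\ \psi\Big)\ge\tfrac14.
$$

## 3 Examples

### 3.1 Rates on particular graphs

Give each edge the length $1/w_{ij}$, and let $B_j(r)$ be the closed ball of radius $r$ about $j$ in the resulting path distance. In this section, constants may also depend on the fixed positive numbers $w,d,c_1,c_2$.

**Theorem 3.** *Suppose Assumptions 1–3 hold and $2\le\Lambda\le\sqrt p$, where $\Lambda=\log p/(n_0h^2)$.*

*(i) For every $W$, $\ h\log\Lambda\lesssim\rho\lesssim h\Lambda^{1/2}$.*

*(ii) If the edges of weight at least $w$ connect all nodes, then $\rho\lesssim h\Lambda^{1/3}$.*

*(iii) If $W$ is the grid $\{1,\dots,p^{1/d}\}^d$ with edge weights at least $w$, then $\rho\asymp h\Lambda^{1/(d+2)}$.*

*(iv) If $|B_j(r)|\ge p\wedge c_1e^{c_2r}$ for all $j$ and $r$, then $\rho\asymp h\log\Lambda$.*

*(v) If $w_{ij}=w/b$ for $1\le|i-j|\le b$, and $w_{ij}=0$ otherwise, then $\rho\asymp h\min\{\Lambda^{1/2},\,b+(\Lambda/b)^{1/3}\}$.*

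Suppose also that $s\sqrt{\log p/N}\le h$. The minimax rate is then $1\wedge\rho$ in both the $L_1$ and spectral norms. Under the matrix condition $\|\Omega^{(1)}-\Omega^{(0)}\|_1\le h$, the source pilot alone has error $O(h)$. By (i), assuming only similar regressions raises this term by a factor of order at least $\log\Lambda$, whatever the graph. By (ii) and (iii), AR(1) is the hardest connected model with strong edges.

### 3.2 A single target observation

**Corollary 1.** *Under Assumptions 1–3, let $n_0=1$, $h\le1$, $p\to\infty$ and $s\sqrt{\log p/N}\to0$. On the grids of Theorem 3(iii), uniformly consistent estimation in the $L_1$ or spectral norm is possible if and only if $h^d\log p\to0$. On the graphs of Theorem 3(iv), it is possible if and only if $h\log\log p\to0$.*

Neither local nor global variance estimation achieves this. Even with the true coefficients, the mean squared target residual is distributed as $\tau_j^{(0)}\chi^2_{n_0}/n_0$, so it is inconsistent for fixed $n_0$. Pooling the domains fails already for $\Omega^{(0)}=2\Omega^{(1)}$, where $h=0$.

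## 4 Discussion

Similarity of nodewise coefficients carries information about the residual variances, and the volumes (4) quantify it up to constants. The gain comes from averaging across nodes, which is why it persists when the target sample is very small.

Our results assume Gaussian data, a fixed number of sources and a bounded matrix $L_1$ norm. Sub-Gaussian tails alone would not suffice, because averaging across nodes cannot remove a random scale shared by all coordinates. Theorem 2 does not exploit edges that are too weak to be detected from the source sample. We have not studied the numerical performance of the estimator.

## References

Anonymous. Transfer learning for precision matrix estimation via nodewise regression. Manuscript, n.d.

S. Balmand and A. S. Dalalyan. On estimation of the diagonal elements of a sparse precision matrix. *Electronic Journal of Statistics*, 10:1551–1579, 2016.

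T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106:594–607, 2011.

M. Charikar. Greedy approximation algorithms for finding dense components in a graph. In *APPROX*, pages 84–95, 2000.

D. L. Donoho. Statistical estimation and optimal recovery. *The Annals of Statistics*, 22:238–270, 1994.

A. Goldenshluger and O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *The Annals of Statistics*, 39:1608–1632, 2011.

S. L. Hakimi. On the degrees of the vertices of a directed graph. *Journal of the Franklin Institute*, 279:290–308, 1965.

A. Kirichenko and H. van Zanten. Minimax lower bounds for function estimation on graphs. *Electronic Journal of Statistics*, 12:651–666, 2018.

O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, 35:454–466, 1990.

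S. Li, T. T. Cai, and H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society, Series B*, 84:149–173, 2022.

S. Li, T. T. Cai, and H. Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *Journal of the American Statistical Association*, 118:2171–2183, 2023.

P. Massart. *Concentration Inequalities and Model Selection*. Springer, 2007.

N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *The Annals of Statistics*, 34:1436–1462, 2006.

C. J. Stone. Optimal global rates of convergence for nonparametric regression. *The Annals of Statistics*, 10:1040–1053, 1982.

L. Yang, G. Zhu, and M. Ren. Beyond overall similarity: element-wise local transfer learning for high-dimensional Gaussian graphical models. arXiv:2612.40557, 2027.

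M. Yuan. High dimensional inverse covariance matrix estimation via linear programming. *Journal of Machine Learning Research*, 11:2261–2286, 2010.

B. Zhao, C. Ma, and M. Kolar. Trans-Glasso: a transfer learning approach to precision matrix estimation. arXiv:2411.15624, 2024.

## Appendix: Technical Proofs

Write $\gamma_j^{(k)}=\Omega_j^{(k)}/\Omega_{jj}^{(k)}$, so that $\|\gamma_j^{(k)}-\gamma_j^{(0)}\|_1=\|\delta_j^{(k)}\|_1$. Diagonal entries of matrices in $\mathbb M(s)$ lie in $[1/M,M]$, and hence $v_j\in[M^{-2},M^2]$.

*Proof of Lemma 1.* (i) Let $E$ have columns $\gamma_j^{(0)}-\gamma_j^{(1)}$. Then $\Omega^{(1)}_{jj}E_{ij}=v_j\Omega^{(0)}_{ij}-\Omega^{(1)}_{ij}$. Multiply by $v_i$, and subtract the same identity with $i$ and $j$ exchanged. Symmetry gives

$$
(v_j-v_i)\Omega^{(1)}_{ij}=v_i\Omega^{(1)}_{jj}E_{ij}-v_j\Omega^{(1)}_{ii}E_{ji}.
$$

Hence $w_{ij}|v_i-v_j|\le M^3(|E_{ij}|+|E_{ji}|)$. The sum over pairs in $S$ is at most $M^3\sum_{j\in S}\|E_j\|_1\le M^3h|S|$. The only property of $W$ used here is $w_{ij}\le|\Omega_{ij}^{(1)}|$.

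(ii) Give each pair $\{i,j\}$ the load $w_{ij}|f_i-f_j|$, to be divided between its endpoints, and give each node the capacity $\|f\|_W$. Any family of pairs with endpoint set $S$ has total load at most $|S|\|f\|_W$. By the max-flow min-cut theorem, there are $\theta_{ij}\ge0$ with $\theta_{ij}+\theta_{ji}=1$ and

$$
\sum_{i\ne j}\theta_{ij}w_{ij}|f_i-f_j|\le\|f\|_W\quad\text{for every } j.
$$

This is the fractional form of the orientation theorem of Hakimi (1965). Give $\Omega^f$ the stated diagonal, and put $\Omega^f_{ij}=\Omega^*_{ij}(1+\theta_{ij}f_i+\theta_{ji}f_j)$ for $i\ne j$. This matrix is symmetric, and

$$
\frac{\Omega^f_{ij}}{\Omega^f_{jj}}-\frac{\Omega^*_{ij}}{\Omega^*_{jj}}=\frac{\Omega^*_{ij}}{\Omega^*_{jj}}\cdot\frac{\theta_{ij}(f_i-f_j)}{1+f_j}.
$$

Summing absolute values over $i$ bounds the contrasts. Also $|\Omega^f_{ij}-\Omega^*_{ij}|\le|\Omega^*_{ij}|(f_i\vee f_j)$ for all $i,j$. Thus $\|\Omega^f-\Omega^*\|_1\le1/M$, and since the support is unchanged, $\Omega^f\in\mathbb M(s)$. Finally,

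$$
\|\Omega^f-\Omega^*\|_F^2\le\sum_{i,j}(\Omega^*_{ij})^2(f_i^2+f_j^2)\le M^2\|f\|_2^2.\qquad\square
$$

The next lemma shows that a node of small volume admits a perturbation of small support. It follows the duality between linear estimators and least favorable perturbations in Donoho (1994). Part (i) uses the densest subgraph relaxation of Charikar (2000).

**Lemma 2.** *Let $r>0$.*

*(i) We have $\max_{z\in\mathcal P}z^\top f=\|f\|_W$. Hence (3) is equivalent to $e_j-a\in r\mathcal P$.*

*(ii) There is $f\in[0,1]^p$ with $f_j=1$, $\|f\|_W\le1/r$ and $\|f\|_0\le V_j(r)$.*

*(iii) If $f\ge0$, $f_j=1$ and $\|f\|_W\le1/(2r)$, then $V_j(r)\le2\|f\|_1$.*

*Proof.* (i) Fix $q$ in (6) and put $S_t=\{i:q_i>t\}$. The maximum over $\phi$ is

$$
\sum_{\{i,l\}}w_{il}(q_i\wedge q_l)|f_i-f_l|=\int_0^\infty\sum_{\{i,l\}\subseteq S_t}w_{il}|f_i-f_l|\,dt\le\|f\|_W\sum_iq_i.
$$

The value $\|f\|_W$ is attained at $q=1_S/|S|$, where $S$ maximizes (2). The equivalence follows because $\mathcal P$ is compact, convex and symmetric.

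(ii) If $V_j(r)=p$, take $f\equiv1$. Otherwise let $m=\lfloor V_j(r)\rfloor+1\le p$, and let $\mathcal Q$ be the set of probability vectors with entries at most $1/m$. The compact convex sets $\mathcal Q$ and $e_j-r\mathcal P$ are disjoint. Hence some $g$ satisfies

$$
\max_{a\in\mathcal Q}a^\top g<g_j-r\|g\|_W.
$$

The left side is at least the $m$th largest entry $g_*$ of $g$, so $g_j-g_*>r\|g\|_W$. Put $f_i=1\wedge\{(g_i-g_*)_+/(g_j-g_*)\}$. Then $f_j=1$ and $\|f\|_0\le m-1$. Truncation does not increase differences, so $\|f\|_W\le1/r$.

(iii) For $a\in\mathcal A_j(r)$ we have $1/2\le a^\top f\le\|a\|_\infty\|f\|_1$. $\square$

**Lemma 3.** *(i) $V_j(r)$ is at least $|B_j(r/2)|$ and at most the size of the connected component of $j$.*

*(ii) If every set $S$ spans at most $D|S|$ edges, where $D>0$, then $V_j(r)\le2|B_j(2Dr)|$.*

*(iii) Under Assumption 3, $V_j(r)\le4e^{Mr}$.*

*Proof.* We may assume $r>0$.

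(i) Two-point sets in (2) show that $f$ is $2\|f\|_W$-Lipschitz in the path distance. So the uniform vector on $B_j(r/2)$ satisfies (3). The indicator of the component has seminorm zero, so every $a\in\mathcal A_j(r)$ is supported on it.

(ii) Apply Lemma 2(iii) to $f_i=\{1-\operatorname{dist}(i,j)/(2Dr)\}_+$.

(iii) Consider the vectors $g\in[0,2r]^p$ with $g_j=2r$ and

$$
\sum_iw_{il}(g_i-g_l)_+\le1\quad\text{for all } l. \tag{7}
$$

They form a compact set that contains the constant vector $2r$. Let $g$ minimize $\sum_lg_l$ over this set, and let $T$ be its support. Equality holds in (7) at each $l\in T\setminus\{j\}$. Otherwise $g_l$ could be lowered slightly, which only relaxes the other constraints.

Put $Z=\sum_{l\in T}e^{Mg_l/2}$. Since $te^{-Mt/2}\le2/(eM)$ and $\sum_lw_{il}\le M/2$,

$$
Z-e^{Mr}=\sum_{l\in T\setminus\{j\}}\sum_{i\in T}w_{il}(g_i-g_l)_+e^{Mg_l/2}\le\sum_{i\in T}e^{Mg_i/2}\sum_lw_{il}\frac{2}{eM}\le\frac Z2.
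$$

Thus $|T|\le Z\le2e^{Mr}$. Charging each edge to its lower endpoint and using (7) gives $\|g\|_W\le1$. Now apply Lemma 2(iii) to $g/(2r)$. $\square$

We next control the pilots and the averaged variance ratios.

**Lemma 4.** *For $k=0,1$ there is an event $\mathcal E_k$, depending only on sample $k$ and having probability at least $1-p^{-2}$, on which*

$$
\|\widetilde\Omega^{(k)}-\Omega^{(k)}\|_1\le2s\lambda_k,\qquad\|\widetilde\Omega^{(k)}\|_1\le2M,
$$

*and $|\Omega^{(k)}_{ij}|-2\lambda_k\le|\widetilde\Omega^{(k)}_{ij}|\le|\Omega^{(k)}_{ij}|$ for $i\ne j$.*

*Proof.* Drop the index $k$. Let $\Omega'$ be the minimizer in Step 1, and put $\xi=\|\widehat\Sigma-\Sigma\|_{\max}$. Since $\Omega$ is feasible, $\|\widehat\Sigma\Omega'-I\|_{\max}\le M\xi$. Therefore

$$
\|\Omega'-\Omega\|_{\max}=\|\Omega(\Sigma\Omega'-I)\|_{\max}\le2M^2\xi.
$$

If $n\ge\log p$, Bernstein's inequality and a union bound make this at most $\lambda$ with probability at least $1-p^{-2}$, for $C_0$ large. If $n<\log p$, then $\|\Omega'-\Omega\|_{\max}\le2M\le\lambda$ always. In either case, thresholding and clipping create no false nonzero entry and leave entrywise errors of at most $2\lambda$. Each off-diagonal magnitude is also at most its true value. The claims follow. $\square$

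**Lemma 5.** *Condition on the source data, and suppose $\mathcal E_1$ holds. Run Step 3 with any symmetric weights $0\le w_{ij}\le|\Omega^{(1)}_{ij}|$ that do not depend on the target data. For $u\ge1$ and $r\ge0$, with conditional probability at least $1-e^{-u}$,*

$$
\|\widehat v(r)-v\|_\infty\le\eta(r)+C_1\sigma_u(r),\qquad\eta(r)=C(s\lambda_1+h+rh).
$$

*Proof.* Put $\epsilon=\sigma_u(r)$ and suppress $r$. Because of the clipping, we may take $C_1\ge M^2$, assume $\epsilon\le1$, and bound $A^2y-v$.

*Bias.* We have

$$
\mathrm Ey_j=\widetilde\Omega^{(1)}_{jj}\,\widetilde\gamma_j^\top\Sigma^{(0)}\widetilde\gamma_j,\qquad v_j=\Omega^{(1)}_{jj}\,\gamma_j^{(0)\top}\Sigma^{(0)}\gamma_j^{(0)}.
$$

Both vectors have $\ell_1$ norm at most $2M^2$, and Lemma 4 gives $\|\widetilde\gamma_j-\gamma_j^{(0)}\|_1\le Cs\lambda_1+h$. Since $\|\Sigma^{(0)}\|_2\le M$, it follows that $\|\mathrm Ey-v\|_\infty\le C(s\lambda_1+h)$. The stochastic matrix $A$ does not increase the supremum norm. By (3) and Lemma 1(i),

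$$
\|A^2v-v\|_\infty\le2\|Av-v\|_\infty\le2M^3rh.
$$

Hence $\|A^2\mathrm Ey-v\|_\infty\le\eta(r)$.

*First average.* Let $g=A(y-\mathrm Ey)$ and $D=\operatorname{diag}(\widetilde\Omega^{(1)})$. The $y_j$ are the coordinatewise mean squares of $n_0$ independent centered Gaussian vectors with covariance

$$
\Gamma=D^{-1/2}\widetilde\Omega^{(1)}\Sigma^{(0)}\widetilde\Omega^{(1)}D^{-1/2},\qquad\|\Gamma\|_2\le4M^4.
$$

If $a$ is the $i$th row of $A$, the eigenvalues of $\Gamma^{1/2}\operatorname{diag}(a)\Gamma^{1/2}$ lie in $[0,4M^4/V_i]$ and sum to at most $4M^4$. Bernstein's inequality for weighted chi-squared variables gives

$$
P(|g_i|>t)\le2\exp\{-cn_0V_i(t^2\wedge t)\}.
$$

Put $\ell_i=n_0\epsilon^2V_i\ge1$ and $C_2=1\vee(2/c)$. For $t\ge1$ we obtain $P(|g_i|>C_2t\epsilon)\le2e^{-2t\ell_i}$. Integrating over $t$,

$$
\mathrm E(|g_i|-C_2\epsilon)_+\le C_2\epsilon\,e^{-2\ell_i}. \tag{8}
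$$

*Second average.* The rows of $A$ sum to one and its entries are at most $1/V_{(1)}$. Therefore

$$
\|Ag\|_\infty\le C_2\epsilon+\frac1{V_{(1)}}\sum_i(|g_i|-C_2\epsilon)_+. \tag{9}
$$

Let $\ell_{(l)}=n_0\epsilon^2V_{(l)}$ and $q_l=V_{(l)}/V_{(1)}\ge1$. By (5), $\ell_{(l)}\ge\log(1+l/V_{(l)})+uq_l$. Since $uq_l\ge u+\log q_l$,

$$
e^{\ell_{(l)}}\ge e^u\big(q_l+l/V_{(1)}\big)\ge e^u\big(1+l/V_{(1)}\big).
$$

By (8), the last term in (9) has expectation at most

$$
\frac{C_2\epsilon\,e^{-2u}}{V_{(1)}}\sum_{l\ge1}\big(1+l/V_{(1)}\big)^{-2}\le C_2\epsilon\,e^{-2u}.
$$

Markov's inequality gives $\|Ag\|_\infty\le2C_2\epsilon$ with probability at least $1-e^{-2u}$. $\square$

*Proof of Theorem 1(i).* Work on $\mathcal E_0\cap\mathcal E_1$. We have $\Omega^{(1)}_j/v_j-\Omega^{(0)}_j=\Omega^{(0)}_{jj}(\gamma_j^{(1)}-\gamma_j^{(0)})$, and so

$$
\|\widetilde\Omega^{(1)}_j/\widehat v_j-\Omega^{(0)}_j\|_1\le2M^2s\lambda_1+M^5\|\widehat v-v\|_\infty+Mh.
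$$

The left side is also at most $2M^3+M$. Since $\Omega^{(0)}$ is symmetric, symmetrization at most doubles the error.

Let $\Delta=\|\overline\Omega-\Omega^{(0)}\|_1$. If $\Delta\le2s\lambda_0$, Step 4 accepts $\overline\Omega$. In every case its output has error at most $6s\lambda_0$. Thus the error is at most $3(\Delta\wedge2s\lambda_0)$, and

$$
\|\widehat\Omega-\Omega^{(0)}\|_1\lesssim\min\{1,\ s\lambda_0,\ s\lambda_1+h+\|\widehat v-v\|_\infty\}. \tag{10}
$$

Lemma 5 and $N\le(K+1)n_1$ bound this by $C\psi_u$. The spectral bound follows because $\widehat\Omega$ is symmetric. $\square$

The lower bounds use two standard facts. First, if $\Omega,\Omega'\succeq I/M$, Taylor's theorem for $-\frac12\log\det$ gives

$$
\mathrm{KL}\{N(0,\Omega^{-1})\,\|\,N(0,\Omega'^{-1})\}\le M^2\|\Omega-\Omega'\|_F^2/4. \tag{11}
$$

Second, let $m\ge2$ and suppose $\mathrm{KL}(P_i\|Q)\le(\log m)/16$ for $i=1,\dots,m$ and some $Q$. Then any disjoint events $F_1,\dots,F_m$ satisfy

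$$
\max_iP_i(F_i^c)\ge1/4. \tag{12}
$$

This follows from Fano's inequality for $m\ge3$ and from Pinsker's inequality for $m=2$.

*Proof of Theorem 1(ii).* It suffices to treat separately the three terms of (1), each truncated at one.

*The variance term.* Let all sources equal $\Omega^*$, and put $\epsilon=(1\wedge\rho)/2$. If $h>0$, take $r=\epsilon/h$ and let $f^j$ be the vector of Lemma 2(ii) at node $j$. If $h=0$, use Lemma 3(i) to choose $r$ so that each volume is a component size, and let $f^j$ be the indicator of the component of $j$. In both cases,

$$
\sigma(r)\ge\epsilon,\qquad\|\epsilon f^j\|_W\le h,\qquad\|f^j\|_0\le V_j(r).
$$

By (5), there is an $l$ such that $V=V_{(l)}(r)$ satisfies $n_0\epsilon^2V\le\log(e+l/V)$.

From the $l$ nodes of smallest volume, repeatedly select a remaining node $j$ and discard the support of $f^j$. This selects $m\ge1\vee(l/V)$ nodes, none of which lies in the support of an earlier selection. The selected vectors and the zero vector are therefore at pairwise supremum distance one.

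Put $\kappa=1/(3M^2)$. Take as targets $\Omega^*$ and the matrices $\Omega^{\kappa\epsilon f^j}$ for the selected $j$. By Lemma 1(ii), these $m+1$ configurations lie in $\mathbb H(W,s,h)$. Any two targets differ by at least $2\kappa\epsilon/M$ in some diagonal entry. By (11), their divergences from the configuration with target $\Omega^*$ are at most

$$
\frac{M^4\kappa^2n_0\epsilon^2V}{4}\le\frac{\log(e+m)}{36}\le\frac{\log(m+1)}{18}.
$$

Apply (12) to the events that the largest diagonal error is less than $\kappa\epsilon/M$.

*The coefficient terms.* Let $q=\lfloor s/2\rfloor\ge s/3$ and $T=\{i:\Omega^*_{i1}=0\}$, so that $|T|/q\ge\sqrt p\ge4$. By Massart (2007, Lemma 4.10), there are $m$ subsets of $T$ of size $q$, with pairwise symmetric differences larger than $q/2$, such that

$$
\log m\ge0.233\,q\log(|T|/q)\ge0.1\,q\log p.
$$

For each such subset $S$, and for $\epsilon\le1$ and $\kappa'\le1/M$, put

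$$
\Omega^S=\Omega^*+\frac{\kappa'\epsilon}{q}\big(e_11_S^\top+1_Se_1^\top\big).
$$

These matrices lie in $\mathbb M(s)$, satisfy $|\Omega^S_{ij}|\ge w_{ij}$, and are $\kappa'\epsilon/2$-separated in $\|\cdot\|_1$. Their coefficient vectors are within $\ell_1$ distance $\epsilon$ of those of $\Omega^*$. If $\epsilon\le s\sqrt{\log p/n}$, then (11) bounds the divergence from $\Omega^*$ for $n$ observations by $5M^2\kappa'^2q\log p$. This is at most $(\log m)/16$ when $\kappa'$ is a small constant.

Now apply (12) twice. First let every domain equal $\Omega^S$, with $n=N$ and $\epsilon=1\wedge s\sqrt{\log p/N}$. Then let the sources equal $\Omega^*$ and the target equal $\Omega^S$, with $n=n_0$ and $\epsilon=1\wedge h\wedge s\sqrt{\log p/n_0}$. Distinct $\Omega^S$ also differ by $\kappa'\epsilon/q$ in some entry, which gives the spectral statement for bounded $s$. $\square$

*Proof of Theorem 2.* On $\mathcal E_1$ we have $w_{ij}/2\le\widehat w_{ij}\le|\Omega^{(1)}_{ij}|$. By Lemma 5 and a union bound, with conditional probability at least $1-\alpha$,

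$$
\|\widehat v(r)-v\|_\infty\le\eta(r)+C_1\widehat\sigma_u(r)\quad\text{for all } r\in\mathcal R.
$$

The function $\eta$ is nondecreasing and $\widehat\sigma_u$ is nonincreasing, so $J(r)\le2\eta(r)+2C_1\widehat\sigma_u(r)$. Whichever of $r$ and $\widehat r$ is larger, the definition of $J$ gives $\|\widehat v(\widehat r)-\widehat v(r)\|_\infty\le J(r)+J(\widehat r)\le2J(r)$. Hence

$$
\|\widehat v(\widehat r)-v\|_\infty\le5\min_{r\in\mathcal R}\{\eta(r)+C_1\widehat\sigma_u(r)\}. \tag{13}
$$

Since $\|f\|_W\le2\|f\|_{\widehat W}$, we have $\widehat\sigma_u(2r)\le\sigma_u(r)$. Edges of $W$ have length at most $N/4$, so by Lemma 3(i) the infimum defining $\rho_u$ may be restricted to $r\le pN/2$. For each such $r$, the grid $\mathcal R$ meets $[2r,4r+1]$. Thus (13) is at most $C(s\lambda_1+h+\rho_u)$, and (10) completes the proof. $\square$

*Proof of Proposition 1.* For large $L$, take $p=n_0=4^{L+1}$, $n_1=p^{4L}$, $K=1$, $s=6$ and $M=10$. Let $W$ be the path on $[p]$ with unit weights, except that the edge $\{4^m,4^m+1\}$ has weight $p^{-m-1}$ for $1\le m\le L$. With $\Omega^*=3I-W$, the conditions of Theorem 2 hold and $\log\log(pN)\asymp\log L$. Put

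$$
\epsilon_m=2^{-m}\sqrt{\log L/n_0},\qquad h_m=p^{-m-1}\epsilon_m.
$$

The interval $[1,4^m]$ and each later interval $(4^i,4^{i+1}]$ have diameter at most $2p^m$. Lemma 3(i) gives $V_j(4p^m)\ge4^m\vee(3j/4)$, and hence $\sigma^2(4p^m)\le2\cdot4^{-m}/n_0$. At $h=h_m$ it follows that

$$
\psi\lesssim2^{-m}n_0^{-1/2}=\epsilon_m/\sqrt{\log L}.
$$

For the $m$th hypothesis, take the source $\Omega^*$ and the target $\Omega^f$, where $f=\kappa\epsilon_m1_{[1,4^m]}$ and $\kappa=1/(3M^2)$. This configuration lies in $\mathbb H(W,s,h_m)$. By (11), its divergence from the one with target $\Omega^*$ is at most $(\log L)/36$. Its $(1,1)$ entry is $3(1+\kappa\epsilon_m)$. The $L$ events

$$
|\check\Omega_{11}-3(1+\kappa\epsilon_m)|<3\kappa\epsilon_m/4
$$

are disjoint, so (12) proves the claim. $\square$

*Proof of Theorem 3.* We first show that, for all $r\ge0$,

$$
c\Big\{r+\sqrt{\Lambda/V_{(p)}(r)}\Big\}\le r+\frac{\sigma(r)}h\le r+\sqrt{2\Lambda/V_{(1)}(r)}. \tag{14}
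$$

The upper bound uses $\log(e+p)\le2\log p$. If $V_{(p)}(r)\le p^{3/4}$, the lower bound follows by taking $l=p$ in (5). Otherwise $\Lambda/V_{(p)}(r)\le1$, while Lemma 3(iii) and $p^{3/4}\ge8$ give $r\ge(\log2)/M$. So (14) holds in this case too.

(i) Take $r=0$ for the upper bound. For the lower bound, Lemma 3(iii) reduces the problem to minimizing $r+\frac12\Lambda^{1/2}e^{-Mr/2}$. Either $r\ge(\log\Lambda)/(2M)$, or the second term is at least $\Lambda^{1/4}/2\ge(\log\Lambda)/8$.

(ii) Here $|B_j(r/2)|\ge p\wedge(wr/2)$. Take $r=\Lambda^{1/3}$ and use $\Lambda\le p$.

(iii) Lemma 3(i) and (ii) give $V_j(r)\asymp p\wedge(1+r)^d$. Both sides of (14) then have infimum of order $\Lambda^{1/(d+2)}$.

(iv) Taking $r=C\log\Lambda$ gives $V_{(1)}(r)\ge\Lambda$, which proves the upper bound. The lower bound is (i).

(v) For $r\le b/(2w)$, we have $\|e_j\|_W\le w/b$, so Lemma 2(iii) gives $V_j(r)\le2$. For larger $r$, apply the same lemma to $f_i=(1-|i-j|/R)_+$ with $R=2wbr\ge1$. Since $\|f\|_W\le wb/R$, this gives $V_j(r)\le12wbr$. Substituting these two bounds in (14) proves the lower bound.

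For the upper bound, put $m=\lceil b/2\rceil$ and $T=\lceil(\Lambda/b)^{1/3}\rceil$. Assumption 3 gives $b\le\sqrt p/4$, and $T\le\sqrt p$. Hence $T$ consecutive blocks of $m$ indices fit in $[p]$, starting at $j$ and running toward the farther end.

Two adjacent blocks form a clique of size $2m$. By (2), their averages of $f$ differ by at most

$$
m^{-2}\,\frac bw\,2m\|f\|_W\le\frac4w\|f\|_W.
$$

The first block average differs from $f_j$ by at most $2b\|f\|_W/w$. Averaging over all the blocks shows that $V_j\{(2b+4T)/w\}\ge Tb/2$. Then (14) gives $\rho\lesssim h\{b+(\Lambda/b)^{1/3}\}$, and (i) supplies the other term in the minimum. $\square$

*Proof of Corollary 1.* Here $\Lambda\ge2$. When $\Lambda\le\sqrt p$, Theorem 3 gives

$$
\rho\asymp(h^d\log p)^{1/(d+2)}\qquad\text{and}\qquad\rho\asymp h\log\log p+2h\log(1/h)
$$

in the two cases, and $h\lesssim\rho$. When $\Lambda>\sqrt p$, we have $h<p^{-1/4}\sqrt{\log p}$. Along such a subsequence both stated conditions hold, and $\rho\to0$ because $\rho$ is nondecreasing in $h$. Sufficiency now follows from Theorem 1(i), with $u\to\infty$ slowly. Necessity follows from the diagonal lower bound in Theorem 1(ii). $\square$
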